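# A Short Proof of the Leakage Bounds for Channel Operators and for Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the results of Américo, Alvim and McIver [1] on the leakage of compound systems, in their setting of finite channels and gain functions with values in $[0,1]$. Their development ends in two-sided bounds for the Crowds protocol with an arbitrary forwarding matrix and evenly distributed corrupt users. We derive these bounds from one matrix factorization and one elementary inequality. The proof needs no associativity law for hidden choice, no ordering of channels by leakage, and no continuity argument. We also give short proofs of their seven theorems on parallel composition, visible choice and hidden choice.

## 1 Introduction

A system that handles a secret usually reveals something about it, and *Quantitative Information Flow* (QIF) measures how much. The system is represented by a channel, and the threat to the secret by the expected gain of an adversary who sees the channel's output. Since realistic channels are large, it is useful to bound this gain in terms of smaller pieces.

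Américo, Alvim and McIver [1] do so with an algebra of three operators. Their Theorems 1–7, which they present as their main contribution, describe how leakage behaves under these operators. Their Theorem 8 draws on the algebra to approximate the leakage of the Crowds protocol [2] to any precision. It has the longest chain of proof in the paper, which uses:

1. associativity of hidden choice, checked in seven cases;
2. an induction that re-brackets nested choices;
3. a Cauchy-sequence argument for the existence of the Crowds channel;
4. a second induction, over channels ordered by leakage;
5. the hidden-choice bounds and the data-processing inequality;
6. continuity of vulnerability, to pass to the limit.

Much of this work comes from requiring every intermediate object to be a channel. We allow arbitrary nonnegative matrices. The Crowds channel then takes the form

$$H+P^{m+1}R,$$

where $P$ is the forwarding matrix and $H$ collects the runs that end early. Every other run starts with $m+1$ forwards between honest users, so the whole infinite tail is a single post-processing of $P^{m+1}$. One inequality bounds the vulnerability of any matrix of this form from both sides.

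Our contributions are as follows.

- We prove the Crowds bounds of [1] from this factorization and this inequality alone. They replace all six items above.
- We prove Theorems 1–7 of [1] in the same notation, in a few lines each. One identity replaces the two contrapositive arguments for Theorem 5, and one example replaces the two cases for Theorem 6.

Theorems are numbered as in [1] and have their full original strength. Appendix A contains complete proofs, which rely on no outside result. The proof for Crowds consists of A.1 and A.3 only.

*Plan of the paper.* Sections 2 and 3 fix the definitions, and Section 4 states the inequality. Section 5 treats the operators and Section 6 treats Crowds. Section 7 credits earlier work, and Section 8 concludes.

## 2 Preliminaries

*Secrets and gain functions.* All sets of secrets, outputs and actions are finite and nonempty. A *prior* $\pi$ is a probability distribution on the set $\mathcal X$ of secrets. A *gain function* is a map $g:\mathcal W\times\mathcal X\to[0,1]$, where $\mathcal W$ is the adversary's set of actions [3].

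*Matrices and channels.* All matrices are nonnegative, and $A_y$ denotes column $y$ of $A$. A *channel* is a matrix whose rows each sum to $1$. Its rows are indexed by inputs and its columns by outputs.

*Vulnerability.* For a nonnegative vector $a$ on $\mathcal X$ and a matrix $A$ on $\mathcal X\times\mathcal Y$, put

$$v(a)=\max_{w\in\mathcal W}\sum_{x\in\mathcal X}\pi(x)g(w,x)a(x),\qquad V_g[\pi\,\rangle\,A]=\sum_{y\in\mathcal Y}v(A_y).$$

For a channel, this is the usual *posterior $g$-vulnerability*. We write $V(A)$ when $\pi$ and $g$ are fixed.

The function $v$ is a maximum of linear forms with nonnegative coefficients. Hence it is monotone and subadditive, and $v(ca)=c\,v(a)$ for $c\ge0$. In particular $V(cA)=cV(A)$, and $V$ is unchanged by renaming columns or adding zero columns.

## 3 Operators on channels

Let $C_1$ and $C_2$ be channels with input set $\mathcal X$ and output sets $\mathcal Y_1$ and $\mathcal Y_2$, and let $p\in[0,1]$. We recall the three operators of [1].

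**Definition 1 (Parallel composition).** The channel $C_1\parallel C_2$ has output set $\mathcal Y_1\times\mathcal Y_2$, and its entry at $(x,(y_1,y_2))$ is $C_1(x,y_1)C_2(x,y_2)$.

**Definition 2 (Visible choice).** The channel $C_1\sqcup_pC_2$ consists of the columns of $pC_1$ followed by those of $(1-p)C_2$. Its output set is the disjoint union of $\mathcal Y_1$ and $\mathcal Y_2$.

**Definition 3 (Hidden choice).** The channel $C_1\oplus_pC_2$ is $pC_1+(1-p)C_2$, with output set $\mathcal Y_1\cup\mathcal Y_2$.

Here and below, matrices are padded with zero columns to a common output set before they are added.

## 4 An algebraic property of vulnerability

The following lemma is the data-processing inequality, with normalization dropped and an extra summand allowed.

**Lemma 1 (Sandwich).** *Let $H$, $A$ and $R$ be nonnegative matrices on $\mathcal X\times\mathcal Z$, $\mathcal X\times\mathcal Y$ and $\mathcal Y\times\mathcal Z$. If every row of $R$ sums to $c$, then for all $\pi$ and $g$,*

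$$V(H)\;\le\;V(H+AR)\;\le\;V(H)+c\,V(A).$$

## 5 Information leakage of the operators

In this section $\pi$, $g$, $C_1$ and $C_2$ are arbitrary unless quantified otherwise, and $C$ ranges over channels with input set $\mathcal X$.

### 5.1 Compositional vulnerability

The first question is what the vulnerabilities of two components tell us about that of their composition.

**Theorem 1 (Bounds for $\parallel$).** *Let $\mathcal X'=\{x:\pi(x)g(w,x)>0\text{ for some }w\}$ and $M_i=\sum_{y\in\mathcal Y_i}\max_{x\in\mathcal X'}C_i(x,y)$, an empty maximum being $0$. Then*

$$\max\big(V(C_1),V(C_2)\big)\le V(C_1\parallel C_2)\le\min\big(M_2V(C_1),\,M_1V(C_2)\big).$$

**Theorem 2 (Linearity for $\sqcup_p$).** *For $p\in[0,1]$,*

$$V(C_1\sqcup_pC_2)=pV(C_1)+(1-p)V(C_2).$$

**Theorem 3 (Bounds for $\oplus_p$).** *For $p\in[0,1]$,*

$$\max\big(pV(C_1),(1-p)V(C_2)\big)\le V(C_1\oplus_pC_2)\le pV(C_1)+(1-p)V(C_2).$$

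Since a maximum is at least an average, these theorems give the ordering $V(C_1\parallel C_2)\ge V(C_1\sqcup_pC_2)\ge V(C_1\oplus_pC_2)$ of [1, Corollary 1].

### 5.2 Relative monotonicity

The second question is whether a comparison between two components survives composition with a third.

**Theorem 4 (Monotonicity for $\sqcup_p$).** *For $p\in(0,1]$, we have $V(C_1)\le V(C_2)$ if and only if $V(C_1\sqcup_pC)\le V(C_2\sqcup_pC)$ for all $C$.*

**Theorem 5 (Monotonicity for $\parallel$).** *For each fixed $g$,*

$$\big(\forall\pi.\ V_g[\pi\,\rangle\,C_1]\le V_g[\pi\,\rangle\,C_2]\big)\iff\big(\forall\pi,C.\ V_g[\pi\,\rangle\,C_1\parallel C]\le V_g[\pi\,\rangle\,C_2\parallel C]\big).$$

*For each fixed $\pi$,*

$$\big(\forall g.\ V_g[\pi\,\rangle\,C_1]\le V_g[\pi\,\rangle\,C_2]\big)\iff\big(\forall g,C.\ V_g[\pi\,\rangle\,C_1\parallel C]\le V_g[\pi\,\rangle\,C_2\parallel C]\big).$$

For hidden choice only one direction holds.

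**Theorem 6 (Failure of monotonicity for $\oplus_p$).** *Let $|\mathcal X|\ge2$ and $p\in(0,1)$. There are channels $C_1,C_2,C$ with a common output set such that $V(C_1)\le V(C_2)$ for all $\pi$ and $g$, while $V(C_1\oplus_pC)>V(C_2\oplus_pC)$ for some $\pi$ and $g$.*

**Theorem 7 (Cancellation for $\oplus_p$).** *Let $p\in(0,1]$. If $V(C_1\oplus_pC)\le V(C_2\oplus_pC)$ for all $C$, then $V(C_1)\le V(C_2)$.*

## 6 Case study: Crowds

We use the model of [1]. The secret is the honest user who initiates a request, so $\mathcal X$ is the set of honest users. The initiator always forwards the request. Each forward reaches a corrupt user with probability $q$, in which case the forwarder is detected and the run ends. Otherwise the next honest user is drawn according to a stochastic matrix $P$ on $\mathcal X\times\mathcal X$. That user delivers the request to the server with probability $p$, and forwards it with probability $1-p$.

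We assume that $p,q\in[0,1]$ are not both zero. This includes the range $p,q\in(0,1]$ of [1].

The output is $d_x$ if user $x$ is detected, and $s_x$ if user $x$ delivers the request. Let $I_d$ and $I_s$ be the deterministic channels $x\mapsto d_x$ and $x\mapsto s_x$. For $k\ge0$ put

$$\begin{aligned}
A_{2k}&=P^kI_d, & t_{2k}&=1-(1-q)^{k+1}(1-p)^k,\\
A_{2k+1}&=P^{k+1}I_s,\qquad & t_{2k+1}&=1-(1-q)^{k+1}(1-p)^{k+1}.
\end{aligned}$$

Here $A_0,A_1,\dots$ is a sequence of channels. In [1] they are written $I_dP_d^k$ and $I_sP_s^{k+1}$, where $P_d$ and $P_s$ are copies of $P$ on the two sets of outputs.

For $i\ge1$, the protocol capped at $i$ forwards is

$$C_i=A_0\oplus_q\big(A_1\oplus_p(A_2\oplus_q(\cdots\oplus_p(A_{2i-2}\oplus_qA_{2i-1})\cdots))\big),$$

and $\mathit{Crowds}=\lim_{i\to\infty}C_i$. For $m\ge1$, the approximating channel of [1] is

$$K_m=\big(\cdots((A_0\oplus_{t_0/t_1}A_1)\oplus_{t_1/t_2}A_2)\cdots\big)\oplus_{t_{2m-1}/t_{2m}}A_{2m}.$$

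The ratios are probabilities, because $(t_j)$ is nonnegative and nondecreasing and $t_1>0$.

**Proposition 1 (Factorization of the tail).** *The limit $\mathit{Crowds}$ exists and is a channel. For every $m\ge1$ there is a nonnegative matrix $R$, with all row sums equal to $1-t_{2m}$, such that*

$$\mathit{Crowds}=t_{2m}K_m+P^{m+1}R.$$

This is exactly the form required by Lemma 1.

**Theorem 8 (Bounds for Crowds).** *For all $\pi$, $g$ and $m\ge1$,*

$$t_{2m}V(K_m)\;\le\;V(\mathit{Crowds})\;\le\;t_{2m}V(K_m)+(1-t_{2m})\,V(I_sP_s^{m+1}),$$

*and*

$$(1-t_{2m})\,V(I_sP_s^{m+1})\le(1-q)^{m+1}(1-p)^m.$$

## 7 Related work

The statements of Theorems 1–8 and the model of Section 6 are taken from Américo, Alvim and McIver [1], the closest earlier work. Their proof of Theorem 8 already uses the fact that later powers of $P$ are post-processings of earlier ones. They apply it term by term inside finite nested choices, whereas we factor the infinite tail before evaluating any vulnerability. Our arguments for Theorems 1–4 and 7 are essentially theirs, written with columns and Lemma 1.

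The reasoning in Lemma 1 is the standard proof of data processing. It goes back to Blackwell [4]; see [3,5] for the inequality in QIF. Alvim et al. [6] also prove linearity for visible choice and convexity for hidden choice. Kawamoto et al. [7] and Engelhardt [8] obtained earlier results on parallel composition, including special cases of Theorem 5. The identity we use for that theorem is ordinary Bayesian conditioning.

Summing over path lengths is the classical way to compute absorption probabilities of a Markov chain [9]. Andrés et al. [10] compute channels through reachability, and approximate leakage from a partial exploration of the runs.

Later accounts include Américo's dissertation [11] and the chapters on composition and on Crowds in [12]. We have not examined the full text of these two works, and our step-by-step comparison is with [1]. We know of no earlier proof of Theorem 8 by the route taken here.

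## 8 Conclusions

Once vulnerability is defined on all nonnegative matrices, the Crowds bounds follow from a single use of data processing. The runs that end early give the lower bound, and the remaining runs share the factor $P^{m+1}$, which gives the upper bound. The algebraic laws of the operators remain useful for specifying systems, but none of the eight leakage theorems needs them.

## References

1. A. Américo, M. S. Alvim, A. McIver. An algebraic approach for reasoning about information flow. arXiv:1801.08090 (2018).
2. M. K. Reiter, A. D. Rubin. Crowds: anonymity for Web transactions. *ACM Trans. Inf. Syst. Secur.* 1(1) (1998).
3. M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, G. Smith. Measuring information leakage using generalized gain functions. *CSF* (2012).
4. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24 (1953).
5. M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, G. Smith. An axiomatization of information flow measures. *Theor. Comput. Sci.* 777, 32–54 (2019).
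6. M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, C. Palamidessi. A game-theoretic approach to information-flow control via protocol composition. *Entropy* (2018). arXiv:1803.10042.
7. Y. Kawamoto, K. Chatzikokolakis, C. Palamidessi. On the compositionality of quantitative information flow. *Log. Methods Comput. Sci.* 13(3:11) (2017).
8. K. Engelhardt. A better composition operator for quantitative information flow analyses. *ESORICS* (2017).
9. J. G. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand (1960).
10. M. E. Andrés, C. Palamidessi, P. van Rossum, G. Smith. Computing the leakage of information-hiding systems. *TACAS* (2010).
11. A. Américo. *An Algebraic Framework for Quantitative Information Flow*. Master's dissertation, Universidade Federal de Minas Gerais (2018).
12. M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, G. Smith. *The Science of Quantitative Information Flow*. Springer (2020).

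## Appendix A. Proofs

### A.1 Proof for Section 4

**Proof of Lemma 1.** Column $z$ of $H+AR$ is $H_z+\sum_yR(y,z)A_y$. Since $v$ is monotone, subadditive and homogeneous,

$$v(H_z)\;\le\;v\Big(H_z+\sum_yR(y,z)A_y\Big)\;\le\;v(H_z)+\sum_yR(y,z)\,v(A_y).$$

Sum over $z$ and use $\sum_zR(y,z)=c$. ∎

### A.2 Proofs for Section 5

**Proof of Theorem 1.** We have $C_1=(C_1\parallel C_2)R$, where $R$ is the deterministic channel $(y_1,y_2)\mapsto y_1$. Lemma 1 with $H=0$ gives $V(C_1)\le V(C_1\parallel C_2)$.

Next put $\mu(y_2)=\max_{x\in\mathcal X'}C_2(x,y_2)$. On $\mathcal X'$, column $(y_1,y_2)$ of $C_1\parallel C_2$ is at most $\mu(y_2)(C_1)_{y_1}$, and $v$ ignores entries outside $\mathcal X'$. Applying $v$ and summing over $(y_1,y_2)$ gives $V(C_1\parallel C_2)\le M_2V(C_1)$. The other two bounds are symmetric. ∎

**Proof of Theorem 2.** Sum $v$ over the columns of $pC_1$ and those of $(1-p)C_2$. ∎

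**Proof of Theorem 3.** Pad both channels to the output set $\mathcal Y_1\cup\mathcal Y_2$. Apply Lemma 1 with $H=pC_1$, $A=C_2$, and $R$ equal to $1-p$ times the identity. This gives the upper bound and the lower bound $pV(C_1)$. The other lower bound is symmetric. ∎

**Proof of Theorem 4.** By Theorem 2, every $C$ satisfies

$$V(C_2\sqcup_pC)-V(C_1\sqcup_pC)=p\,\big(V(C_2)-V(C_1)\big),$$

and $p>0$. ∎

**Proof of Theorem 5.** For both implications from right to left, take $C$ with a single output.

For the other direction, take any $\pi$, $g$ and $C$. For each output $z$ of $C$, let $\lambda_z=\sum_x\pi(x)C(x,z)$. Define the gain function $g_z(w,x)=g(w,x)C(x,z)$ and, if $\lambda_z>0$, the prior $\pi_z(x)=\pi(x)C(x,z)/\lambda_z$. For $i=1,2$,

$$V_g[\pi\,\rangle\,C_i\parallel C]=\sum_{z:\lambda_z>0}\lambda_z\,V_g[\pi_z\,\rangle\,C_i]=\sum_zV_{g_z}[\pi\,\rangle\,C_i].$$

Indeed, each expression equals $\sum_{z,y}\max_w\sum_x\pi(x)g(w,x)C(x,z)C_i(x,y)$, in which the terms with $\lambda_z=0$ vanish. Now compare $i=1$ with $i=2$ term by term, using the first sum when $g$ is fixed and the second when $\pi$ is fixed. ∎

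**Proof of Theorem 6.** Fix distinct secrets $x_1,x_2$. For $a\in[-1,1]$, let $B(a)$ be the two-output channel with row $\frac12(1+a,\,1-a)$ at $x_1$ and row $\frac12(1-a,\,1+a)$ at every other secret. Take

$$C_1=B(0),\qquad C_2=B(1-p),\qquad C=B(-p).$$

Then $C_1=C_2R$, where $R$ is the $2\times2$ matrix with all entries $\frac12$. By Lemma 1, $V(C_1)\le V(C_2)$ for all $\pi$ and $g$. Since $B(a)$ is affine in $a$,

$$C_1\oplus_pC=B(-p(1-p)),\qquad C_2\oplus_pC=B(0).$$

Let $\pi$ be uniform on $\{x_1,x_2\}$, let $\mathcal W=\mathcal X$, and let $g(w,x)$ be $1$ if $w=x$ and $0$ otherwise. Then $V(B(a))=(1+|a|)/2$, and the strict inequality follows from $p(1-p)>0$. ∎

**Proof of Theorem 7.** The hypothesis with $C=C_1$, followed by Theorem 3, gives

$$V(C_1)=V(C_1\oplus_pC_1)\le V(C_2\oplus_pC_1)\le pV(C_2)+(1-p)V(C_1).$$

Subtract $(1-p)V(C_1)$ and divide by $p$. ∎

### A.3 Proofs for Section 6

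**Proof of Proposition 1.** Put $t_{-1}=0$ and $a_j=t_j-t_{j-1}$. By definition, $1-t_{j-1}$ is the product of the first $j$ terms of the sequence $1-q,\,1-p,\,1-q,\dots$ Hence $a_j\ge0$, $t_j\to1$ and $\sum_{j\ge0}a_j=1$.

When $C_i$ is multiplied out, the subexpression that starts at $A_j$ carries this same product $1-t_{j-1}$ as its weight. For $j\le2i-2$ it passes weight $1-t_j$ to the next subexpression, which leaves $a_j$ on $A_j$. All entries of the channels $A_j$ lie in $[0,1]$, so

$$C_i=\sum_{j=0}^{2i-2}a_jA_j+(1-t_{2i-2})A_{2i-1}\;\longrightarrow\;\sum_{j\ge0}a_jA_j=\mathit{Crowds},$$

and the limit is a channel.

Split this series after $j=2m$. For any channel $X$ and $j\ge1$ we have $t_j\,(X\oplus_{t_{j-1}/t_j}A_j)=t_{j-1}X+a_jA_j$. Clearing the denominators of $K_m$ from the outside in therefore gives

$$t_{2m}K_m=\sum_{j=0}^{2m}a_jA_j.$$

For $j>2m$, the channel $A_j$ is $P^kI_d$ or $P^kI_s$ with $k\ge m+1$. Thus $A_j=P^{m+1}D_j$ for a channel $D_j$. Take $R=\sum_{j>2m}a_jD_j$, whose rows each sum to $\sum_{j>2m}a_j=1-t_{2m}$. ∎

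**Proof of Theorem 8.** Apply Lemma 1 to Proposition 1, with $H=t_{2m}K_m$, $A=P^{m+1}$ and $c=1-t_{2m}$:

$$t_{2m}V(K_m)\;\le\;V(\mathit{Crowds})\;\le\;t_{2m}V(K_m)+(1-t_{2m})\,V(P^{m+1}).$$

The matrices $P^{m+1}$ and $I_sP_s^{m+1}$ differ only in the names of their columns, so these are the stated bounds. Finally, $1-t_{2m}=(1-q)^{m+1}(1-p)^m$, and $g\le1$ gives $V(P^{m+1})\le\sum_{x,y}\pi(x)P^{m+1}(x,y)=1$. ∎
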